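\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\phrag}{Phragm\'{e}n\xspace}
\newcommand{\seqP}{seq-Phragm\'{e}n\xspace}

\title{Phragm\'{e}n's Sequential Method and Justified Representation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\phrag's sequential method elects a committee from approval ballots one member at a time, keeping the maximum voter load as small as it can in each round. Brill, Freeman, Janson, and Lackner proved that the method satisfies \emph{proportional justified representation}, even with the Droop quota. We prove this theorem in one paragraph, for all profiles, all committee sizes, and any tie-breaking. The proof uses only the definition of the method: we run it for one round more than there are seats, and check that a single upper bound on the loads is never exceeded.
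\end{abstract}

\section{Introduction}

In an approval-based committee election, each of $n$ voters names the candidates that she finds acceptable, and $k$ candidates are elected. One would like a group of like-minded voters to have an influence on the result that matches its size. \emph{Proportional justified representation (PJR)}~\cite{PJR} makes this precise: a group of at least $\ell n/k$ voters with $\ell$ candidates in common should find at least $\ell$ committee members on its ballots.

In the 1890s, Edvard \phrag proposed a sequential method for such elections~\cite{Phr94,Phr99}. Each winner places one unit of \emph{load} on the voters who approve it, and each round keeps the largest voter load as low as possible. The main theorem of Brill, Freeman, Janson, and Lackner~\cite{BFJL} states that this method, \seqP, satisfies PJR. Their proof shows more, namely that the guarantee extends to groups of more than $\ell n/(k+1)$ voters. In other words, the Hare quota can be replaced with the Droop quota.

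In this paper, we give a simpler proof of their theorem in this stronger form.

\subsection{Results and Outline of the Paper}

The idea is as follows. Suppose that a group $N^*$ has fewer than $\ell$ representatives and agrees on an unelected candidate. Electing that candidate is then always a way of keeping all loads at most $\ell/|N^*|$, so the method never exceeds this value. This stays true if we let it fill one seat too many. Hence $k+1$ units of load fit on $n$ voters who carry at most $\ell/|N^*|$ each, which is the required bound on $|N^*|$.

The theorem is not new, and the ingredients of our argument have precedents, which we credit in Section~\ref{sec:related}. Our contribution is to combine them so that no lemma, no formula for the loads, and no separate estimate for the voters outside $N^*$ is needed. Sections~\ref{sec:prelim} and~\ref{sec:method} fix notation and define the method. Section~\ref{sec:representation} contains the proof, and Section~\ref{sec:comparison} compares it with earlier ones.

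\section{Related Work}
\label{sec:related}

Justified representation was introduced by Aziz et al.~\cite{JR} and strengthened to PJR by S\'anchez-Fern\'andez et al.~\cite{PJR}. Brill and Peters~\cite{BP} defined the more demanding axiom PJR+, and Casey and Elkind~\cite{CE} studied the Droop versions of these axioms.

The theorem of Brill et al.~\cite{BFJL} has been proved again several times. Janson~\cite[Section~7]{Janson} gave a short proof of the Droop bound based on the \emph{free voting power} of a ballot, which is the gap between its load and the final maximum load. The left-hand side of our inequality~\eqref{eq:room} is this quantity, summed over a group and measured from a different level. Cevallos and Stewart~\cite{CS} use a related notion of slack. Peters and Skowron~\cite{PS} described the method in terms of money, showed that its committees are \emph{priceable}, and showed that priceable committees of size $k$ provide PJR. Casey and Elkind~\cite{CE} extended the last implication to the Droop quota.

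The argument closest to ours is due to Chandak, Goel, and Peters~\cite[Theorem~4.1]{CGP}, who study a version of the method for sequences of decisions. They show that, in each round in which an underrepresented group agrees, the voters who receive load end up with at most $\ell/|N^*|$. We use the same bound, which also appears for the last round in~\cite{BFJL}. Comparing the greedy choice with one explicit alternative is likewise a known technique; see the analysis of a variant with rebalanced loads by Aziz, Lee, and Talmon~\cite[Proposition~6]{ALT}. Finally, our additional round has a precedent in participatory budgeting, where Brill et al.~\cite{BFLMP} construct a price system with the help of the project at which the method stops.

\section{Preliminaries}
\label{sec:prelim}

We use the notation of~\cite{BFJL}. The set of voters is $N=\{1,\dots,n\}$, and $C$ is a finite set of candidates. Voter $i$ approves the candidates in $A_i\subseteq C$. We write $N_c$ for the set of voters who approve $c$ and, as in~\cite{BFJL}, assume that this set is nonempty for every $c\in C$. An \emph{instance} consists of a profile $A=(A_1,\dots,A_n)$ and an integer $k$ with $1\le k\le |C|$. A \emph{committee} is a set of $k$ candidates.

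A \emph{group} is a nonempty set $N^*\subseteq N$. Its \emph{representatives} in a set $S\subseteq C$ are the candidates in $S\cap\bigcup_{i\in N^*}A_i$.

\section{\phrag's Sequential Method}
\label{sec:method}

The following is the definition given in~\cite[Section~4.2]{BFJL}.

\smallskip
\noindent\textbf{\seqP:}
Each voter $i$ has a load $\bar x_i$, which is initially $0$. In each round, an \emph{option} consists of a candidate $c$ who is not yet elected, together with a division of one unit of load into nonnegative shares for the voters in $N_c$. Carrying out the option means electing $c$ and adding the shares to the loads. The method carries out an option for which the resulting value of $\max_{i\in N}\bar x_i$ is smallest. The committee consists of the candidates elected in the first $k$ rounds.

\smallskip
Ties may be broken in any way. By compactness, a best option exists whenever some candidate is still unelected. The number $k$ only determines when to stop.

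Since each winner places exactly one unit of load, and places it on its own approvers, the total load after $j$ rounds is $j$, and the total load of a group is at most the number of its representatives elected so far.

\section{\phrag's Sequential Method and Representation}
\label{sec:representation}

We first recall the axioms and then prove the theorem.

\subsection{Representation Axioms}

\begin{definition}\label{def:pjr}
A committee $S$ provides \emph{proportional justified representation (PJR)} if, for every integer $\ell\ge1$, every group $N^*$ with $|N^*|\ge \ell\frac nk$ and $|\bigcap_{i\in N^*}A_i|\ge\ell$ has at least $\ell$ representatives in $S$. It provides \emph{Droop-PJR} if the same holds with the size condition $|N^*|>\ell\frac{n}{k+1}$. A method \emph{satisfies} an axiom if all committees that it can select provide it.
\end{definition}

Droop-PJR implies PJR, because $\ell\frac nk>\ell\frac n{k+1}$.

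\subsection{Results for \seqP}

\begin{theorem}\label{thm:main}
Let $S$ be a committee selected by \seqP for an instance $(A,k)$, and let $\ell\ge1$ be an integer. If a group $N^*$ has at most $\ell-1$ representatives in $S$ and all its members approve some candidate $c\notin S$, then $|N^*|\le \ell\frac{n}{k+1}$.
\end{theorem}

\begin{proof}
Put $t=\ell/|N^*|$. Since $c\notin S$, we can let the method continue for a $(k+1)$-st round. We show by induction that no load exceeds $t$ in these $k+1$ rounds. Suppose that all loads are at most $t$ when a round begins, as they are initially. The candidates elected so far belong to $S$, so $N^*$ carries a total load of at most $\ell-1$, and
\begin{equation}\label{eq:room}
\sum_{i\in N^*}(t-\bar x_i)\;\ge\;\ell-(\ell-1)\;=\;1 .
\end{equation}
Thus, electing $c$ and dividing its load among $N^*$ in proportion to the numbers $t-\bar x_i\ge0$ is an option that keeps all loads at most $t$. The option chosen by the method is at least as good, which completes the induction. After $k+1$ rounds the total load is $k+1$, and therefore $k+1\le nt=n\ell/|N^*|$.
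\end{proof}

The theorem of Brill et al.\ follows, including its Droop form.

\begin{corollary}\label{cor:pjr}
\seqP satisfies Droop-PJR, and hence PJR.
\end{corollary}

\begin{proof}
If a group has $\ell$ candidates in common but at most $\ell-1$ representatives, then one of the common candidates is unelected. By Theorem~\ref{thm:main}, the group has at most $\ell\frac n{k+1}$ members.
\end{proof}

Like the proof in~\cite{BFJL}, ours needs only one common unelected candidate. In the terminology of Casey and Elkind~\cite{CE}, Theorem~\ref{thm:main} says that \seqP satisfies Droop-PJR+. Its bound is known to be best possible~\cite{Janson}, as the following example illustrates.

\begin{example}
Let $1\le\ell\le k$ and $n=k+1$. A group $N^*$ of $\ell$ voters approves $\{c_1,\dots,c_\ell\}$, and each of the other $k+1-\ell$ voters approves only a candidate of her own. The first $\ell-1$ rounds elect candidates of $N^*$ and bring the load of each of its members to $(\ell-1)/\ell$. From then on, all remaining candidates tie with a maximum load of $1$. If the ties are broken against $N^*$, the other voters' candidates fill the remaining seats. The group then has $\ell-1$ representatives and exactly $\ell\frac n{k+1}$ members.
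\end{example}

\begin{remark}
The proof never uses that loads stay where they were first placed. Suppose that in each round the loads of earlier winners may also be redistributed among their approvers. This only adds options, and the two facts about total loads at the end of Section~\ref{sec:method} remain true. The same proof therefore applies to this variant, which is known as the maximin support method~\cite{MMS,BFLMP}.
\end{remark}

\begin{remark}
Some authors instead define \seqP by a continuous process~\cite{PS}. Voters earn money at unit rate, and as soon as the approvers of an unelected candidate hold one unit in total, they spend it on electing that candidate. The additional round proves Theorem~\ref{thm:main} directly for this definition too. Let $s$ be the time of the $(k+1)$-st purchase. Just before that purchase, $N^*$ has spent at most $\ell-1$, and it holds at most $1$ because $c$ is still unelected. So $|N^*|s\le\ell$. The whole electorate has earned enough for $k+1$ purchases, so $ns\ge k+1$. The two inequalities give the bound.
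\end{remark}

\section{Relationship to Earlier Proofs}
\label{sec:comparison}

A direct proof of the theorem has two tasks: to bound the loads from above, and to turn this into a bound on the size of the group. The proofs of Janson and of Chandak et al.\ are already short, so we state what is saved in each task.

\smallskip
\noindent\textbf{Bounding the loads.}
Brill et al.~\cite{BFJL} examine the last round and rely on two lemmas. The first derives a formula for the loads chosen by the method and proves, by induction over the rounds, that this formula never gives a value below an existing load. The second compares the formula for $N_c$ with the formula for a subset of $N_c$. Janson~\cite{Janson} also argues from the last round, showing that the group is left with at most one unit of free voting power. For the definition in Section~\ref{sec:method}, this step needs information about earlier rounds as well, because the maximum load need not rise in round $k$. Chandak et al.~\cite{CGP} work with a formula that minimizes over all subsets of approvers. Our proof does not determine what the method does in any round. It exhibits one option that respects the bound.

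\smallskip
\noindent\textbf{Bounding the group.}
Summing the loads after $k$ rounds gives only $k\le nt$, that is, $|N^*|\le\ell n/k$. This is too weak even for ordinary PJR, which includes groups of exactly that size. Brill et al.\ recover the missing unit by estimating the loads inside and outside $N^*$ separately. Chandak et al.\ single out the rounds in which the group is not served and bound the load that each outside voter receives in those rounds.\footnote{Their theorem concerns the Hare quota, but their count is strong enough to give the Droop bound.} In our proof, the missing unit comes from applying the induction step once more, so this second estimate disappears.

\smallskip
The route through priceability~\cite{PS,CE} first constructs a price system from a run of the method and then deduces representation from the price system. It takes more steps, but it also establishes properties of \seqP that we do not prove here.

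\section{Conclusion}

We have derived PJR for \seqP, with the optimal Droop bound, from one invariant and one summation. The argument also explains the denominator $k+1$: a group that still has a candidate to offer limits the loads not only in the $k$ rounds of the election, but also in the round that would come next.

\begin{thebibliography}{99}

\bibitem{JR}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{ALT}
H.~Aziz, B.~E. Lee, and N.~Talmon.
Proportionally representative participatory budgeting: Axioms and algorithms.
In \emph{Proceedings of AAMAS}, pages 23--31, 2018. Numbering as in arXiv:1711.08226.

\bibitem{BFLMP}
M.~Brill, S.~Forster, M.~Lackner, J.~Maly, and J.~Peters.
Proportionality in approval-based participatory budgeting.
In \emph{Proceedings of AAAI}, 2023. Full version arXiv:2302.03672.

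\bibitem{BFJL}
M.~Brill, R.~Freeman, S.~Janson, and M.~Lackner.
Phragm\'en's voting methods and justified representation.
\emph{Mathematical Programming}, 203:47--76, 2024. arXiv:2102.12305.

\bibitem{BP}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{Proceedings of ACM-EC}, 2023. Full version arXiv:2302.01989.

\bibitem{CE}
M.~M. Casey and E.~Elkind.
Justified representation: From Hare to Droop.
arXiv:2508.00811, 2025.

\bibitem{CS}
A.~Cevallos and A.~Stewart.
A verifiably secure and proportional committee election rule.
In \emph{Proceedings of AFT}, pages 29--42, 2021.

\bibitem{CGP}
N.~Chandak, S.~Goel, and D.~Peters.
Proportional aggregation of preferences for sequential decision making.
In \emph{Proceedings of AAAI}, 2024. Numbering as in arXiv:2306.14858v2.

\bibitem{Janson}
S.~Janson.
Thresholds quantifying proportionality criteria for election methods.
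arXiv:1810.06377, 2018.

\bibitem{PS}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of ACM-EC}, pages 793--794, 2020. Full version arXiv:1911.11747.

\bibitem{Phr94}
E.~Phragm\'en.
Sur une m\'ethode nouvelle pour r\'ealiser, dans les \'elections, la repr\'esentation proportionnelle des partis.
\emph{\"Ofversigt af Kongliga Vetenskaps-Akademiens F\"orhandlingar}, 51(3):133--137, 1894.

\bibitem{Phr99}
E.~Phragm\'en.
Till fr{\aa}gan om en proportionell valmetod.
\emph{Statsvetenskaplig Tidskrift}, 2(2):297--305, 1899.

\bibitem{PJR}
L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A. Fisteus, P.~Basanta Val, and P.~Skowron.
Proportional justified representation.
In \emph{Proceedings of AAAI}, pages 670--676, 2017.

\bibitem{MMS}
L.~S\'anchez-Fern\'andez, N.~Fern\'andez, J.~A. Fisteus, and M.~Brill.
The maximin support method: An extension of the D'Hondt method to approval-based multiwinner elections.
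\emph{Mathematical Programming}, 2022. doi:10.1007/s10107-022-01805-8.

\end{thebibliography}

\end{document}
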